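# Global Convergence of Particle Methods for Batch Bayesian Experimental Design at Every Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch Bayesian experimental design can be relaxed to the minimisation of a free energy over design laws, and then solved with a doubly stochastic interacting particle system. Sharrock (2026) bounded the long-run error of this scheme when the temperature is high enough to make the dynamics contractive and the gradient oracle is unbiased. In this paper, we remove both restrictions. For Lipschitz interactions and sub-Gaussian oracles, at any positive temperature, the mean squared Wasserstein distance from the particles to the set of *global* minimisers is eventually at most $C(\beta_d(N)+h+\varepsilon^2)^a$. Here $\beta_d(N)$ is the empirical-measure rate for $N$ particles, $h$ is the step size, and $\varepsilon$ is the oracle bias. The free energy may have non-global local minimisers, and the admissible $h$ and $\varepsilon$ do not depend on $N$. The exponent $a$ is always positive, and equals one when the global minimisers are non-degenerate. Although our burn-in time is exponential in $N$, a single cloning step gives global convergence at a cost polynomial in the inverse accuracy.

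## 1 Introduction

A batch of $m$ experiments is often chosen by maximising the expected information gain (EIG), a multimodal function $G(\xi_{1:m})$ whose gradient must usually be estimated by simulation. Sharrock (2026) proposed to draw the batch independently from a design law $\mu$, chosen to minimise

$$\mathcal F(\mu)=-\int G\,\mathrm d\mu^{\otimes m}+\frac\eta2\iint r(\xi-\chi)\,\mu(\mathrm d\xi)\mu(\mathrm d\chi)+\lambda\,\mathrm{KL}(\mu\|\rho).$$

Here $r$ is a repulsive potential, $\lambda$ is a temperature, and $\rho$ is a $\kappa$-strongly log-concave reference law. The minimisation uses $N$ particles, a step size $h$, and $K$ and $K_{\rm rep}$ random samples of the two interactions. Write $\hat\mu_n$ for the empirical law after $n$ steps.

The main long-time guarantee in that paper (Appendix A.4.10) assumes

$$\lambda\kappa>m\big(1+\sqrt{m-1}\big)\|\nabla^2G\|_\infty+2\eta\|\nabla^2r\|_\infty. \tag{1}$$

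It also assumes an unbiased oracle and two uniform-in-time discretisation estimates. It then shows that the unique minimiser $\mu^\star$ satisfies

$$\limsup_{n\to\infty}\mathbb E\,\mathsf W_2^2(\hat\mu_n,\mu^\star)\le C\Big(\beta_{d,q}(N)+h+\frac hK+\frac h{K_{\rm rep}}\Big), \tag{2}$$

where $\beta_{d,q}$ is the rate of Fournier and Guillin (2015) under $q>2$ moments. Condition (1) makes $\mu^\star$ log-concave, so it excludes multimodal design laws. Unbiasedness excludes the usual nested Monte Carlo gradient. Sharrock points out both limitations.

Without (1), the mean-field flow can converge to a non-global minimiser. The particles do escape, but this can take a time exponential in $N$, over which discretisation error and bias accumulate. The scheme is also non-reversible, with no explicit invariant law. We show that it nevertheless selects the global minimisers, and we quantify its accuracy.

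**Contributions.**

- We extend (2) to every temperature and to biased oracles, without convexity or any other condition on the stationary points of $\mathcal F$ (Theorem 3.5).
- We recover the rate in (2) whenever the global minimisers are non-degenerate. In general we obtain a positive power of the error, and an example shows that a power less than one can be necessary.
- With only second moments of the oracle, we obtain a similar bound on the distance to the stationary set. This contains (2), without its discretisation hypotheses (Theorem 3.6).
- We deduce global convergence at polynomial cost from an arbitrary initialisation (Corollary 3.7).

### 1.1 Related Work

**Convex mean-field Langevin dynamics.** For energies that are convex along mixtures, Chen, Ren and Wang (2022) prove uniform-in-time propagation of chaos, and Suzuki, Wu and Nitanda (2023) add time discretisation and stochastic gradients. In the same setting, S. Wang (2024) and Chewi, Nitanda and Zhang (2024) prove logarithmic Sobolev inequalities (LSIs) uniform in $N$. Such an inequality rules out non-minimising stationary points (Delgadino et al., 2023), so this route is unavailable here. Paulin and Whalley (2026) obtain a better order in $h$ for stochastic gradient sampling from strongly log-concave targets, under fourth moments. We do not pursue that refinement.

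**Several stationary points.** Monmarché and Reygner (2024) prove local convergence rates. Monmarché (2025a,b) and Chan-Ashing and Cormier (2026) study the metastable behaviour of continuous-time particle systems. Bounds for non-convex Langevin algorithms, such as those of Raginsky, Rakhlin and Telgarsky (2017), apply in dimension $Nd$. However, they involve an LSI constant that is exponentially large in $N$ in metastable examples, and so require exponentially small $h$ and $\varepsilon$.

**Large deviations and analyticity.** Our selection argument follows the strategy of Freidlin and Wentzell (2012), whose mean-field counterpart goes back to Dawson and Gärtner (1989). Azizian et al. (2024) apply this strategy to stochastic gradient descent in fixed dimension, where the selected state need not be a global minimiser. To describe the stationary set, we use the reduction method of Simon (1983). Choi, Jeong and Seo (2025) use that method to prove convergence of McKean–Vlasov equations with analytic potentials. Other borrowed techniques are credited where they appear.

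### 1.2 Paper Organisation

Section 2 defines the scheme. Section 3 states the assumptions and results, Section 4 gives two examples, and Section 5 concludes. Appendix A contains the proofs.

## 2 Background and Problem Setup

**Model and notation.** Fix $m\ge2$, $\lambda>0$, $\eta\ge0$, and $\rho\propto e^{-V}$ on $\Xi=\mathbb R^d$. Write $M_2(\mu)=\int|\xi|^2\mathrm d\mu$ and $\mathsf W_2(\mu,\mathcal A)=\inf_{\nu\in\mathcal A}\mathsf W_2(\mu,\nu)$. Define

$$H(\xi_{1:m})=G(\xi_{1:m})-\frac{\eta}{2m(m-1)}\sum_{i\ne j}r(\xi_i-\xi_j),\qquad \mathcal E(\mu)=\int H\,\mathrm d\mu^{\otimes m},$$

so that $\mathcal F=-\mathcal E+\lambda\mathrm{KL}(\cdot\|\rho)$.

**Stationary design laws.** The first variation of $\mathcal E$, the drift, and the Gibbs map are

$$\psi_\mu(\xi)=m\int H(\xi,\cdot)\,\mathrm d\mu^{\otimes(m-1)},\qquad b(\cdot,\mu)=\nabla\psi_\mu-\lambda\nabla V,\qquad \Gamma(\mu)\propto e^{\psi_\mu/\lambda}\rho .$$

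We set

$$\mathcal S=\{\mu\in\mathcal P_2(\Xi):\Gamma(\mu)=\mu\},\qquad \mathcal M=\operatorname*{arg\,min}_{\mathcal P_2(\Xi)}\mathcal F,\qquad D(\mu)=\mathsf W_2(\mu,\Gamma(\mu)),$$

and call $D$ the *residual*. Under Assumption 3.1 below, $\mathcal M$ is a non-empty subset of $\mathcal S$ (Sharrock, 2026, Appendix A.4.4). A minimiser $\nu$ is *non-degenerate* if the second variation of $\mathcal F$ is strictly positive there, that is, if

$$\lambda\int f^2\,\mathrm d\nu>m(m-1)\int H(\xi_{1:m})f(\xi_1)f(\xi_2)\,\mathrm d\nu^{\otimes m} \tag{3}$$

for every non-zero $f\in L^2(\nu)$ with mean zero.

**The doubly stochastic scheme.** Given an estimator $\hat g(\xi_{1:m};U)$ of $\nabla_1G$, the particles evolve by

$$\begin{aligned}\xi^i_{n+1}=\xi^i_n+h\Big[&\frac mK\sum_{k=1}^K\hat g\big(\xi^i_n,\xi_n^{I_{2,k}},\dots,\xi_n^{I_{m,k}};U_k\big)\\&-\frac\eta{K_{\rm rep}}\sum_{\ell=1}^{K_{\rm rep}}\nabla r(\xi_n^i-\xi_n^{J_\ell})-\lambda\nabla V(\xi^i_n)\Big]+\sqrt{2\lambda h}\,Z .\end{aligned} \tag{4}$$

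The indices are uniform on $[N]$, and $Z\sim\mathcal N(0,I_d)$. The indices, the $U_k$ and $Z$ are independent, and are drawn afresh for each particle and step. We write $\hat\mu_n=N^{-1}\sum_i\delta_{\xi_n^i}$ and $t_n=nh$. The initial configuration is arbitrary, subject to $\mathbb EM_2(\hat\mu_0)<\infty$. Finally, let

$$\beta_d(N)=\begin{cases}N^{-1/2},&d<4,\\ N^{-1/2}\log(1+N),&d=4,\\ N^{-2/d},&d>4.\end{cases}$$

This rate is at most $\beta_{d,q}(N)$ for every $q$.

## 3 Main Results

### 3.1 Assumptions

**Assumption 3.1 (The model).** The functions $V,G,r$ are $C^2$ with bounded Hessians, and $\nabla^2V\succeq\kappa I_d$ for some $\kappa>0$. The utility $G$ is permutation-invariant, with $|G|\le C(1+\sum_j|\xi_j|^{p})$ for some $p\in[0,2)$. The potential $r$ is even and bounded below.

These are the standing assumptions of Sharrock (2026), without (1).

**Assumption 3.2 (Confinement at infinity).** We have $G=G_0+G_1$ and $r=r_0+r_1$, where the summands have the same symmetries as $G$ and $r$ and are $C^2$ with bounded Hessians. The pair $(G_0,r_0)$ satisfies (1), and $G_1,r_1$ are Lipschitz.

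Condition (1) is the case $G_1=0$, $r_1=0$. If $G$ and $r$ are Lipschitz, we may instead take $G_0=0$, $r_0=0$, and the assumption holds for every $\lambda>0$.

**Assumption 3.3 (The oracle).** For all $\xi_{1:m}$,

$$|\mathbb E\hat g-\nabla_1G|\le\varepsilon,\qquad \mathbb E|\hat g-\mathbb E\hat g|^2\le\sigma^2\Big(1+\sum_j|\xi_j|^2\Big).$$

**Assumption 3.4 (Light tails).** The functions $G$ and $r$ are Lipschitz, and $\mathbb E\exp\langle u,\hat g-\mathbb E\hat g\rangle\le e^{\sigma^2|u|^2/2}$ for all $u$ and $\xi_{1:m}$.

The bound (2) uses Assumption 3.3 with $\varepsilon=0$. Assumption 3.4 is additional and implies Assumption 3.2. It places no restriction on the temperature or on the number of modes.

Constants may depend on $(d,m,\lambda,\eta,V,G,r,\sigma)$ and on an upper bound for $\mathbb EM_2(\hat\mu_0)$. They never depend on $N,h,\varepsilon,K,K_{\rm rep}$ or $n$. We abbreviate

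$$\mathfrak e=\beta_d(N)+h+\varepsilon^2 .$$

### 3.2 End-to-End Bounds

**Theorem 3.5 (Global accuracy at every temperature).** *Let $\lambda>0$, and suppose that Assumptions 3.1, 3.3 and 3.4 hold. There exist $a\in(0,1]$, $\varepsilon_0,\delta_0\in(0,1)$ and $C<\infty$ such that the following hold for all $N,K,K_{\rm rep}\ge1$ and all $h,\varepsilon\le\varepsilon_0$.*

*(i) For any initialisation, whenever $nh\ge e^{CN}$,*
$$\mathbb E\,\mathsf W_2^2(\hat\mu_n,\mathcal M)\le C\big(\beta_d(N)+h+\varepsilon^2\big)^a.$$

*(ii) If $\mathsf W_2(\hat\mu_0,\mathcal M)<\delta_0$ almost surely, then for every $n\ge1$,*
$$\frac1n\sum_{j<n}\mathbb E\,\mathsf W_2^2(\hat\mu_j,\mathcal M)\le C\Big(\frac1{nh}+\mathfrak e\Big)^a.$$

*If every global minimiser is non-degenerate, one may take $a=1$.*

**Theorem 3.6 (Stationary accuracy under second moments).** *Suppose that Assumptions 3.1–3.3 hold. There exist $a'\in(0,1]$, $h_0>0$ and $C<\infty$ such that, for all $N,K,K_{\rm rep},n\ge1$, $h\le h_0$ and $\varepsilon\le1$,*

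$$\frac1n\sum_{j<n}\mathbb E\,\mathsf W_2^2(\hat\mu_j,\mathcal S)\le C\Big(\frac1{nh}+\mathfrak e\Big)^{a'},\qquad \lim_{n\to\infty}\mathbb E\,\mathsf W_2^2(\hat\mu_n,\mathcal S)\le C\mathfrak e^{a'}.$$

*Under (1), $\mathcal S=\mathcal M=\{\mu^\star\}$ and one may take $a'=1$.*

The two parts of Theorem 3.5 can be combined. A small population locates $\mathcal M$, and a large one then refines the answer.

**Corollary 3.7 (Global convergence at polynomial cost).** *Under the assumptions of Theorem 3.5, there are constants $C_1,C$ with the following property. Let $0<s\le\varepsilon_0^2$, $h=s$, $\varepsilon\le\sqrt s$ and $K=K_{\rm rep}=1$.*

1. *Run (4) with $N_1=\lceil C_1\log(1/s)\rceil$ particles for $\lceil e^{CN_1}/h\rceil$ steps.*
2. *Copy all particles equally often to obtain $N$ particles, where $N$ is the least multiple of $N_1$ with $\beta_d(N)\le s$.*
3. *Restart (4) from this configuration, and return the empirical law $\hat\mu$ of one of its first $\lceil s^{-2}\rceil$ states, chosen uniformly.*

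*Then $\mathbb E\,\mathsf W_2^2(\hat\mu,\mathcal M)\le Cs^a$, and the number of oracle calls is polynomial in $1/s$.*

## 4 Examples

### 4.1 Nested Monte Carlo Gradients

Let $y_j=f(\theta,\xi_j)+\sigma_yz_j$ with standard Gaussian noise $z$, where $f$ is $C^2$ in $\xi$ and is uniformly bounded together with its first two $\xi$-derivatives. This includes the sensor-placement model of Sharrock (2026), posed on $\mathbb R^2$. For independent prior draws $\theta_0,\dots,\theta_M$, put

$$\Delta_k=\sigma_y^{-1}\big(f(\theta_0,\xi_j)-f(\theta_k,\xi_j)\big)_{j\le m},\qquad \omega_k=e^{-|\Delta_k|^2/2-\langle\Delta_k,z\rangle}.$$

The EIG is $G=-\mathbb E\log\mathbb E[\omega_1\mid\theta_0,z]$. Differentiating under the expectation shows that $G$ and its first two derivatives are bounded.

The nested estimator $\hat g=-\nabla_1\log\sum_{k=1}^M\omega_k$ is a weighted average of vectors of norm at most $C(1+|z|)$. It is therefore sub-Gaussian, uniformly in $M$. Given $(\theta_0,z)$, the weights lie between $e^{-C(1+|z|)}$ and $e^{C(1+|z|)}$. The bias bound for self-normalised importance sampling (Agapiou et al., 2017, Theorem 2.1) then gives a conditional bias of at most $Ce^{C|z|}/M$. Hence $\varepsilon\le C/M$, and for Lipschitz $r$ the error in Theorem 3.5(i) is $C(\beta_d(N)+h+M^{-2})^a$.

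### 4.2 A Degenerate Minimiser

Take $d=1$, $m=2$, $\lambda=1$, $\eta=0$ and $\rho=\mathcal N(0,1)$. Let $u+\frac12$ be the distribution function of $\rho$, and let

$$G_\varepsilon=6u(\xi_1)u(\xi_2)+\varepsilon\big(u(\xi_1)+u(\xi_2)\big).$$

Under $\rho$, the variable $u$ is uniform on $[-\frac12,\frac12]$. Its log-Laplace transform is $t^2/24-t^4/2880+O(t^6)$, and is strictly less than $t^2/24$ for $t\ne0$. The least value of $\mathrm{KL}(\mu\|\rho)$ subject to $\int u\,\mathrm d\mu=z$ is therefore $6z^2+\frac{36}5z^4+O(z^6)$, and exceeds $6z^2$ for $z\ne0$.

Thus $\mathcal M=\{\rho\}$ when $\varepsilon=0$, whereas the minimisers for small $\varepsilon>0$ have $\int u\,\mathrm d\mu\asymp\varepsilon^{1/3}$. The oracle $\nabla_1G_\varepsilon$ is exact for the perturbed problem and has bias at most $\varepsilon$ for the unperturbed one. Apply Theorem 3.5(i) to the perturbed problem, and let $N\to\infty$ and $h\to0$. Since $u$ is Lipschitz, the squared distance to $\rho$ remains at least $c\varepsilon^{2/3}$. Hence $a\le1/3$ for the unperturbed problem.

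## 5 Conclusions

We have shown that the doubly stochastic scheme finds the global minimisers of the free energy at every positive temperature, with a step size and oracle bias that need not shrink as the population grows.

The constants $a,\varepsilon_0,\delta_0,C$ come from compactness and analyticity arguments, and are not explicit. The degree of the polynomial in Corollary 3.7 depends on the model, so the corollary gives no efficiency guarantee uniform in $d$, $m$ or $1/\lambda$. We have not treated global selection under second moments alone, or constrained design spaces.

## A Theory: Auxiliary Results and Proofs

### A.1 General Notation

Throughout, Assumptions 3.1–3.3 hold, $\varepsilon\le1$, and $h$ is below a small constant. We write $\beta=\beta_d(N)$, and $\mathcal I(p\|q)=\int|\nabla\log(p/q)|^2\mathrm dp$ for the relative Fisher information.

For $x\in\Xi^N$, let $\|x\|=|x|/\sqrt N$ and $\mu_x=N^{-1}\sum_i\delta_{x_i}$. Then $\mathsf W_2(\mu_x,\mu_y)$ is the minimum of $\|x-y\|$ over relabellings of $y$. We read functions of $\mu_x$, such as $D$, as functions of $x$, and put $\mathbb B(\nu,\delta)=\{x:\mathsf W_2(\mu_x,\nu)<\delta\}$.

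Let $B(x)=(b(x_i,\mu_x))_{i\le N}$, and let $Q_t$ be the semigroup of $\mathrm dY_t=B(Y_t)\mathrm dt+\sqrt{2\lambda}\,\mathrm dw_t$. This diffusion is reversible with respect to

$$\Pi(\mathrm dx)\propto e^{N\mathcal E(\mu_x)/\lambda}\rho^{\otimes N}(\mathrm dx),$$

since $B=\lambda\nabla\log\Pi$.

The scheme $X_n=(\xi_n^i)_{i\le N}$ is a Markov chain with kernel $P$, of the form

$$X_{n+1}=X_n+h\big(B(X_n)+e(X_n)+\zeta_n\big)+\sqrt{2\lambda}\,(w_{t_{n+1}}-w_{t_n}),\qquad \|e\|\le m\varepsilon .$$

Given the past, the $\zeta_n^i$ are centred, mutually independent, and independent of future Brownian increments. The conditional mean of $\|\zeta_n\|^2$ is at most $C(1+\|X_n\|^2)$. Both $P$ and $Q_t$ commute with relabelling.

Call $\omega\in\mathbb R^k$ *$v$-sub-Gaussian* if $\mathbb Ee^{\langle u,\omega\rangle}\le e^{v|u|^2/2}$ for all $u$. Under Assumption 3.4, each $\zeta_n^i$ is conditionally $C$-sub-Gaussian. Writing $e^{s|z|^2}=\mathbb Ee^{\sqrt{2s}\langle Z,z\rangle}$ for a standard Gaussian $Z$ gives

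$$\mathbb Ee^{s|z+\omega|^2}\le(1-2sv)^{-k/2}\exp\frac{s|z|^2}{1-2sv},\qquad 0\le 2sv<1. \tag{5}$$

We use five known results.

**(T1)** The empirical law $\mu^k$ of $k$ independent draws from $\mu$ satisfies
$$\mathbb E\mathsf W_2^2(\mu^k,\mu)\le C\beta_d(k)\Big(\int|\xi|^6\mathrm d\mu\Big)^{1/3},\qquad \big(\mathbb E\mathsf W_1(\mu^k,\mu)\big)^2\le C\beta_d(k)M_2(\mu).$$
These follow from Fournier and Guillin (2015, Theorem 1) with $(p,q)=(2,6)$ and $(1,7/4)$.

**(T2)** If $U$ is $\alpha$-strongly convex and $f$ is $\ell$-Lipschitz, then $q\propto e^{-U-f}$ satisfies an LSI with a constant depending only on $\alpha$ and $\ell$ (Brigati and Pedrotti, 2024, Theorem 1.4). An LSI tensorises, implies Gaussian concentration, and gives $\mathsf W_2^2(p,q)\le C\mathcal I(p\|q)$ (Otto and Villani, 2000).

**(T3)** If $B$ is $L$-Lipschitz, then for $0\le f\le1$, $p>1$ and $t\ge t_*>0$,
$$(Q_tf(x))^p\le Q_tf(y)\exp\Big(\frac{Cp}{p-1}N\|x-y\|^2\Big),$$
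where $C=C(L,\lambda,t_*)$ (F.-Y. Wang, 1997). For symmetric $f$, we may replace $\|x-y\|$ by $\mathsf W_2(\mu_x,\mu_y)$.

**(T4)** For bounded measurable $f$, the Feynman–Kac formula gives (see Wu, 2000)
$$\log\mathbb E_\Pi\exp\int_0^Tf(Y_t)\,\mathrm dt\le T\sup\Big\{\int(fu^2-\lambda|\nabla u|^2)\,\mathrm d\Pi:\ u\in C_c^\infty,\ \int u^2\mathrm d\Pi=1\Big\}.$$

**(T5)** Let $\omega$ be a real-analytic map near $0\in\mathbb R^k$, with zero set $\mathcal Z\ni0$. Near $0$, we have $\operatorname{dist}(z,\mathcal Z)\le C|\omega(z)|^a$ for some $a\in(0,1]$. Moreover, a neighbourhood of $0$ in $\mathcal Z$ is covered by finitely many connected analytic submanifolds contained in $\mathcal Z$. Both facts are due to Łojasiewicz; see Bierstone and Milman (1988).

### A.2 The Gibbs Map and the Stationary Set

**Lemma A.1 (Basic bounds).**

*(i) We have $|b(\xi,\mu)-b(\xi',\nu)|\le C(|\xi-\xi'|+\mathsf W_1(\mu,\nu))$. The map $B$ is $L$-Lipschitz with $L$ independent of $N$, and $N^{-1}\langle x,B(x)\rangle\le C-c\|x\|^2$.*

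*(ii) The laws $\Gamma(\mu)$ satisfy a uniform LSI, and $\mathsf W_2(\Gamma(\mu),\Gamma(\nu))\le C\mathsf W_1(\mu,\nu)$. In particular, $D$ is $\mathsf W_2$-Lipschitz. Moreover, $M_2(\mu)^{1/2}\le C(1+D(\mu))$.*

*(iii) The set $\mathcal S$ is compact. For each $\delta>0$ there is $c_\delta>0$ such that $D(\mu)\ge c_\delta(1+M_2(\mu)^{1/2})$ whenever $\mathsf W_2(\mu,\mathcal S)\ge\delta$.*

*(iv) The remainder $\mathrm{Rem}(\mu,\nu)=\mathcal E(\mu)-\mathcal E(\nu)-\int\psi_\nu\,\mathrm d(\mu-\nu)$ is at most $C\mathsf W_1^2(\mu,\nu)$ in absolute value. For $\mu,\nu\in\mathcal S$, we have $|\mathcal F(\mu)-\mathcal F(\nu)|\le C\mathsf W_2^2(\mu,\nu)$.*

*Proof.* (i) The Lipschitz estimates follow from the Hessian bounds, by coupling $\mu$ and $\nu$ in each integrated coordinate. Let $b_0$ be the drift built from $(G_0,r_0,V)$, and set

$$\alpha=\lambda\kappa-m\|\nabla^2G_0\|_\infty-\eta\|\nabla^2r_0\|_\infty,\qquad L_0=m\sqrt{m-1}\,\|\nabla^2G_0\|_\infty+\eta\|\nabla^2r_0\|_\infty .$$

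Then $b-b_0$ is bounded, $\nabla_\xi b_0\preceq-\alpha I_d$, and $b_0$ is $L_0$-Lipschitz in $\mu$ for $\mathsf W_2$. Hence

$$\langle\xi,b(\xi,\mu)\rangle\le-\alpha|\xi|^2+|\xi|\big(L_0M_2(\mu)^{1/2}+C\big). \tag{6}$$

Assumption 3.2 says that $L_0<\alpha$, so averaging (6) over the particles proves the last claim.

(ii) Since $\lambda\nabla\log\Gamma(\mu)=b(\cdot,\mu)$, (T2) applies uniformly in $\mu$. By (i), $\mathcal I(\Gamma(\nu)\|\Gamma(\mu))\le C\mathsf W_1^2(\mu,\nu)$, which gives the Lipschitz bound. Integration by parts gives $\int\langle\xi,b(\xi,\mu)\rangle\,\mathrm d\Gamma(\mu)=-\lambda d$. With (6), this yields

$$M_2(\Gamma(\mu))^{1/2}\le(L_0/\alpha)M_2(\mu)^{1/2}+C.$$

The last claim follows from $M_2(\mu)^{1/2}\le D(\mu)+M_2(\Gamma(\mu))^{1/2}$.

(iii) Suppose that $D(\mu_j)\to0$. By (ii), the laws $\Gamma(\mu_j)$ have bounded sixth moments, and so are relatively compact for $\mathsf W_2$. Hence a subsequence of $(\mu_j)$ converges to a point of $\mathcal S$. This proves compactness, and shows that $D$ is bounded away from zero at distance at least $\delta$ from $\mathcal S$. Now use the last bound in (ii).

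(iv) We have $\mathrm{Rem}(\mu,\nu)=\int_0^1\int(\psi_{\nu+s(\mu-\nu)}-\psi_\nu)\,\mathrm d(\mu-\nu)\,\mathrm ds$, and the integrand is $C\mathsf W_1(\mu,\nu)$-Lipschitz by (i). For $\nu\in\mathcal S$,

$$\mathcal F(\mu)-\mathcal F(\nu)=\lambda\mathrm{KL}(\mu\|\nu)-\mathrm{Rem}(\mu,\nu)\ge-C\mathsf W_2^2(\mu,\nu).$$

If also $\mu\in\mathcal S$, we may exchange $\mu$ and $\nu$. ∎

**Lemma A.2 (Structure of the stationary set).**

*(i) Each $\nu\in\mathcal S$ has a neighbourhood on which $\mathsf W_2(\mu,\mathcal S)\le CD(\mu)^{a_\nu}$, for some $a_\nu\in(0,1]$. If (3) holds at $\nu$, one may take $a_\nu=1$.*

*(ii) Any $g:\mathcal S\to\mathbb R$ with $|g(\mu)-g(\nu)|\le C\mathsf W_2^2(\mu,\nu)$ takes finitely many values. In particular, $\mathcal M$ and $\mathcal S\setminus\mathcal M$ are both compact.*

*Proof.* *Step 1: coordinates.* Fix $\nu\in\mathcal S$. Let $\mathcal X$ be the Banach space of $C^1$ functions with $f(0)=0$ and finite norm $\|f\|_{\mathcal X}=\sup_\xi|\nabla f(\xi)|/(1+|\xi|)$. Since $|f|\le\|f\|_{\mathcal X}(1+|\xi|^2)$ and $\nu$ has Gaussian tails, the probability measure $\nu_f\propto e^f\nu$ is defined for small $f$.

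Let $f_\mu$ be $(\psi_\mu-\psi_\nu)/\lambda$, shifted to vanish at $0$. Then $\Gamma(\mu)=\nu_{f_\mu}$ and $\|f_\mu-f_{\mu'}\|_{\mathcal X}\le C\mathsf W_1(\mu,\mu')$. Put $T(f)=f_{\nu_f}$ and $\Psi=\mathrm{Id}-T$. For $\mu$ near $\nu$,

$$\|\Psi(f_\mu)\|_{\mathcal X}=\|f_\mu-f_{\Gamma(\mu)}\|_{\mathcal X}\le CD(\mu). \tag{7}$$

If $f,f'$ are small and $\Psi(f')=0$, then $\nu_{f'}\in\mathcal S$, and (T2) gives

$$\mathsf W_2^2(\nu_f,\nu_{f'})\le C\int|\nabla(f-f')|^2\,\mathrm d\nu_f\le C\|f-f'\|_{\mathcal X}^2. \tag{8}$$

*Step 2: analyticity and compactness.* Give signed measures the norm $\int(1+|\xi|)\,\mathrm d|\cdot|$. Since $\int(1+|\xi|^2)^{k+1}\mathrm d\nu\le C^{k+1}k!$, the series $e^f\nu=\sum_kf^k\nu/k!$ is analytic in $f$ near $0$. So is its normalisation $\nu_f$. The map $\mu\mapsto\psi_\mu-\psi_\mu(0)$ is a bounded polynomial with values in $\mathcal X$, because $|\nabla_1H|\le C\prod_j(1+|\xi_j|)$. Hence $T$ is analytic near $0$.

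With $\bar f=f-\int f\,\mathrm d\nu$, its derivative satisfies

$$\nabla\big(T'(0)f\big)(\xi)=\frac{m(m-1)}\lambda\int\nabla_1H(\xi,\xi_{2:m})\bar f(\xi_2)\,\mathrm d\nu^{\otimes(m-1)} .$$

This function is $C\|f\|_{\mathcal X}$-Lipschitz. It is also bounded by $C\|f\|_{\mathcal X}$, since we may subtract $\nabla_1H(\xi,0,\xi_{3:m})$ inside the integral. By the Arzelà–Ascoli theorem and the weight in the norm, $T'(0)$ is compact. Thus $\Psi'(0)$ is Fredholm of index zero, with a finite-dimensional kernel $\mathcal K$.

If $f\in\mathcal K$, integrating $f=T'(0)f$ against $\bar f\nu$ gives equality in (3) for $\bar f$. So (3) implies $\mathcal K=\{0\}$.

*Step 3: reduction to finite dimensions.* Let $\mathsf p$ be a bounded projection onto $\mathcal K$, and let $\iota$ map $\mathcal K$ isomorphically onto a complement of the range of $\Psi'(0)$. The map $\Psi+\iota\mathsf p$ has an invertible derivative at $0$, and hence an analytic local inverse $\Theta$.

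For small $z\in\mathcal K$, set $\varphi(z)=\Theta(\iota z)$ and $\omega(z)=\mathsf p\varphi(z)-z$. Then $\Psi(\varphi(z))=-\iota\omega(z)$, so $\varphi$ maps $\mathcal Z=\{\omega=0\}$ to zeros of $\Psi$. For small $f$ and $z=\mathsf pf$, we have $f=\Theta(\Psi(f)+\iota z)$ and $\omega(z)=\mathsf p(\varphi(z)-f)$. Therefore

$$\|f-\varphi(z)\|_{\mathcal X}+|\omega(z)|\le C\|\Psi(f)\|_{\mathcal X}. \tag{9}$$

By (T5), $f$ lies within $C\|\Psi(f)\|_{\mathcal X}^{a_\nu}$ of a zero of $\Psi$. If $\mathcal K=\{0\}$, (9) gives this with $a_\nu=1$. Taking $f=f_\mu$, and using (7), (8) and $\mathsf W_2(\mu,\nu_{f_\mu})=D(\mu)$, proves (i).

For (ii), (7) and (9) show that every point of $\mathcal S$ near $\nu$ equals $\nu_{\varphi(z)}$ for some small $z\in\mathcal Z$. By (8), the function $z\mapsto g(\nu_{\varphi(z)})$ has increments $O(|z-z'|^2)$ on $\mathcal Z$. It is therefore constant on each connected submanifold in (T5). So $g$ takes finitely many values near $\nu$, and hence on the compact set $\mathcal S$. By Lemma A.1(iv), this applies to $g=\mathcal F$. ∎

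### A.3 The Residual along the Scheme

**Lemma A.3 (Moments and ergodicity).** *We have $P\|\cdot\|^2\le(1-ch)\|\cdot\|^2+Ch$. The chain has a unique invariant law $\hat\Pi$, and $\mathbb Ef(X_n)\to\hat\Pi(f)$ whenever $|f|\le1+\|\cdot\|^2$. Under Assumption 3.4, $\int e^{cN\|x\|^2}\mathrm d\hat\Pi\le e^{CN}$.*

*Proof.* By Lemma A.1(i), the conditional mean $\bar x=x+h(B(x)+e(x))$ satisfies $\|\bar x\|^2\le(1-ch)\|x\|^2+Ch$. Adding the conditional variance gives the first claim. On every ball, the Gaussian increment bounds $P(x,\cdot)$ below by a positive multiple of one fixed probability measure. Harris' theorem (Hairer and Mattingly, 2011) then gives the second claim.

Under Assumption 3.4, the one-step noise is $Ch$-sub-Gaussian. For a small constant $s$, (5) gives $Pe^{s|\cdot|^2}\le e^{ChN}(e^{s|\cdot|^2})^{1-ch/2}$. Starting from $X_0=0$, Jensen's inequality yields $\sup_n\log\mathbb Ee^{s|X_n|^2}\le CN$. Now let $n\to\infty$. ∎

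The next inequality replaces a uniform LSI for $\Pi$. Like the argument of Chen, Ren and Wang (2022), its proof compares conditional laws with Gibbs laws, but it does not use convexity of the energy.

**Lemma A.4 (Residual inequality).** *For all sufficiently large $N$ and all bounded Lipschitz $u$,*

$$\int D^2u^2\,\mathrm d\Pi\le\frac CN\int|\nabla u|^2\,\mathrm d\Pi+C\beta\int u^2\,\mathrm d\Pi. \tag{10}$$

*Consequently, for all $T>0$,*

$$\mathbb E_\Pi\exp\Big(cN\int_0^TD^2(Y_t)\,\mathrm dt\Big)\le e^{CN\beta T}. \tag{11}$$

*Proof.* By approximation and scaling, take $u\in C_c^\infty$ with $\int u^2\mathrm d\Pi=1$, and let $x\sim u^2\Pi$. Independently draw $k=\lfloor N/2\rfloor$ uniform indices with replacement. Let $\nu$ be the empirical law of the corresponding $k$ positions, and let $A$ be the set of indices not drawn. Thus $|A|\ge N/2$.

Condition on the indices and on $x_{A^c}$, which fixes $\nu$. Let $q$ be the conditional law of $x_A$. For $i\in A$, on the set where $u\neq0$,

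$$\nabla_i\log\frac{q}{\Gamma(\nu)^{\otimes A}}=\frac{2\nabla_iu}u+\frac{b(x_i,\mu_x)-b(x_i,\nu)}\lambda .$$

Hence

$$\mathbb E\,\mathcal I(q\|\Gamma(\nu)^{\otimes A})\le8\int|\nabla u|^2\mathrm d\Pi+CN\,\mathbb E\mathsf W_1^2(\mu_x,\nu).$$

Use (T2) to couple $x_A$ with an i.i.d. sample from $\Gamma(\nu)$, and apply (T1) to that sample after centring. Replacing $\Gamma(\nu)$ by $\Gamma(\mu_x)$ through Lemma A.1(ii), we obtain

$$\mathbb E\mathsf W_2^2(\mu_{x_A},\Gamma(\mu_x))\le\frac CN\int|\nabla u|^2\,\mathrm d\Pi+C\,\mathbb E\mathsf W_1^2(\mu_x,\nu)+C\beta .$$

By symmetry, $\mathbb E[\mu_{x_A}\mid x]=\mu_x$. Since $\mathsf W_2^2$ is convex in each argument, the left side is at least $\mathbb ED^2(x)$.

Changing one drawn index from $i$ to $j$ changes $\mathsf W_1(\mu_x,\nu)$ by at most $|x_i-x_j|/k$. By the Efron–Stein inequality, its variance given $x$ is at most $\|x\|^2/k$. With (T1) and Lemma A.1(ii),

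$$\mathbb E[\mathsf W_1^2(\mu_x,\nu)\mid x]\le C\beta\|x\|^2\le C\beta(1+D^2(x)).$$

For large $N$, the $D^2$ term is absorbed on the left, which proves (10). To obtain (11), apply (T4) to truncations of $cND^2$ and use monotone convergence. ∎

The following bound is a mean-field analogue of the averaged stationarity guarantee of Balasubramanian et al. (2022). Its proof uses an asymptotic coupling, as in Hairer, Mattingly and Scheutzow (2011).

**Proposition A.5 (Averaged residual).** *For all $N,n\ge1$,*

$$\frac1n\sum_{j<n}\mathbb ED^2(X_j)\le C\Big(\frac1{nh}+\mathfrak e\Big),\qquad \hat\Pi(D^2)\le C\mathfrak e .$$

*Proof.* For bounded $N$ this follows from Lemma A.3, so assume that $N$ is large. Let $\tilde Y_0\sim\Pi$ be independent of everything else. Integration by parts and Lemma A.1(i) give $\Pi(\|\cdot\|^2)\le C$. On $[t_j,t_{j+1}]$, define

$$\mathrm d\tilde Y_t=\big(B(\tilde Y_t)+(L+1)\Delta_j\big)\mathrm dt+\sqrt{2\lambda}\,\mathrm dw_t,\qquad\Delta_j=X_j-\tilde Y_{t_j}.$$

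Since $\sup_j\mathbb E\|X_j\|^2\le C$, on this interval we have

$$\mathbb E\|\tilde Y_t-\tilde Y_{t_j}\|^2\le Ch+Ch^2\mathbb E\|\Delta_j\|^2. \tag{12}$$

Moreover,

$$\begin{aligned}\Delta_{j+1}={}&\big[(1-(L+1)h)\Delta_j+h(B(X_j)-B(\tilde Y_{t_j}))\big]+he(X_j)\\&-\int_{t_j}^{t_{j+1}}\big(B(\tilde Y_t)-B(\tilde Y_{t_j})\big)\mathrm dt+h\zeta_j .\end{aligned}$$

The bracket has norm at most $(1-h)\|\Delta_j\|$. The term $h\zeta_j$ is orthogonal in $L^2$ to all the others. Young's inequality and (12) give

$$\mathbb E\|\Delta_{j+1}\|^2\le(1-h/2)\mathbb E\|\Delta_j\|^2+Ch(h+\varepsilon^2).$$

Hence $h\sum_{j<n}\mathbb E\|\Delta_j\|^2\le C(1+t_n\mathfrak e)$.

By Girsanov's theorem, the law of $\tilde Y$ on $[0,t_n]$ has relative entropy at most

$$\frac{(L+1)^2N}{4\lambda}\,h\sum_{j<n}\mathbb E\|\Delta_j\|^2\le CN(1+t_n\mathfrak e)$$

with respect to the stationary diffusion. The Donsker–Varadhan inequality and (11) then give $\int_0^{t_n}\mathbb ED^2(\tilde Y_t)\,\mathrm dt\le C(1+t_n\mathfrak e)$.

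Finally, $D^2(X_j)\le2D^2(\tilde Y_t)+C\|X_j-\tilde Y_t\|^2$. Integrating over $[t_j,t_{j+1}]$, summing and using (12) proves the first bound. The second follows by letting $n\to\infty$ and using Lemma A.3. ∎

### A.4 Exponential Estimates

Assumption 3.4 is in force in this subsection and the next. The following proof combines a shifted path (see Altschuler and Chewi, 2023) with Gaussian smoothing of the gradient noise (cf. Paulin and Whalley, 2026).

**Lemma A.6 (Harnack inequality and mixing for the scheme).** *Let $n_1=\lceil1/h\rceil$. For $n\ge n_1$ and measurable $A$,*

$$P^n(x,A)^2\le e^{CN(\|x-y\|^2+h+\varepsilon^2)}P^n(y,A). \tag{13}$$

*If $nh\ge e^{CN}$ and $|f|\le1+\|\cdot\|^2$, then $|\mathbb Ef(X_n)-\hat\Pi(f)|\le Ce^{-N}$.*

*Proof.* Start $X$ at $x$, and put $X_j'=X_j+(1-j/n_1)(y-x)$. Then $X_0'=y$ and $X'_{n_1}=X_{n_1}$. We compare the conditional law of $X'_{j+1}$ with $P(X_j',\cdot)$. After subtracting the mean of the latter and dividing by $\sqrt{2\lambda h}$, these laws become

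$$\bigotimes_i\mathrm{Law}(Z_i+v_i+s_i)\qquad\text{and}\qquad\bigotimes_i\mathrm{Law}(Z_i+s_i').$$

Here $s_i,s_i'$ are $Ch$-sub-Gaussian and independent of the standard Gaussians $Z_i$. The $v_i$ are determined by the past, and $\sum_i|v_i|^2\le ChN(\|x-y\|^2+\varepsilon^2)$.

Let $\phi,\phi'$ be the densities of the two $i$th factors relative to the standard Gaussian measure, against which we now integrate. Jensen's inequality gives $\phi'\ge e^{-\mathbb E|s_i'|^2/2}\ge1/2$. With $\tilde s_i$ an independent copy of $s_i$,

$$\int\phi^2=\mathbb Ee^{\langle v_i+s_i,v_i+\tilde s_i\rangle}\le\mathbb Ee^{\langle v_i+s_i,v_i\rangle+Ch|v_i+s_i|^2}\le e^{C(|v_i|^2+h^2)},$$

by the Cauchy–Schwarz inequality and (5). The same bound holds for $\phi'$. Therefore

$$\int\frac{\phi^2}{\phi'}=1+\int\frac{(\phi-\phi')^2}{\phi'}\le1+4\Big(\int\phi^2-1\Big)+4\Big(\int\phi'^2-1\Big)\le e^{C(|v_i|^2+h^2)} .$$

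Multiply these bounds over $i\le N$ and $j<n_1$. The likelihood ratio of the path $X'$ relative to the chain started at $y$ thus has second moment at most $e^{CN(\|x-y\|^2+h+\varepsilon^2)}$. The Cauchy–Schwarz inequality, applied to $P^{n-n_1}\mathbf 1_A$, gives (13).

For the second claim, we follow Hairer and Mattingly (2011). By Lemma A.3, $P^{n_1}\|\cdot\|^2\le\gamma_0\|\cdot\|^2+C_0$ with constants $\gamma_0<1\le C_0$. Write $v=\|x\|^2+\|y\|^2$. If $v\le4C_0/(1-\gamma_0)$, then (13) gives $P^{n_1}(y,A)\ge qP^{n_1}(x,A)^2$ with $q=e^{-CN}\le1/2$. The total variation distance between the two laws is then at most $1-q$.

Let $s=q/(2C_0)$ and $\mathsf d(x,y)=\mathbf 1_{x\ne y}(2+sv)$. Under a maximal coupling, the expected distance after $n_1$ steps is at most $2-q+s\gamma_0v$ in the case above. Otherwise it is at most $2+s(1+\gamma_0)v/2$. Both bounds are at most $(1-cq)(2+sv)$. Since $|f(x)-f(y)|\le\mathsf d(x,y)/s$, we obtain

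$$|\mathbb Ef(X_n)-\hat\Pi(f)|\le Cq^{-1}(1-cq)^{\lfloor n/n_1\rfloor},$$

and the claim follows. ∎

We now consider an arbitrary sequence of instances of the scheme along which

$$N\to\infty,\qquad h\to0,\qquad\varepsilon\to0, \tag{14}$$

at unrelated speeds. The model and $\sigma$ are fixed, while $K$, $K_{\rm rep}$ and the oracle may vary. To avoid repeated subsequences, we take limits along a fixed free ultrafilter. The *rate* of a sequence of probabilities $p$ is

$$[\![p]\!]=\lim\big(-N^{-1}\log p\big)\in[0,\infty].$$

The rate of a finite sum is the minimum of the rates of its terms.

**Lemma A.7 (Path estimates).** *Fix $\delta,R>0$. Start $X$ and $Y$ at the same point $x$, with the same Brownian motion. The following bounds hold uniformly over $\|x\|\le R$.*

*(i) For every $T$, the event $\{\max_{t_n\le T}\|X_n-Y_{t_n}\|\ge\delta\}$ has infinite rate.*

*(ii) There is $t_*>0$ such that $\{\max_{t_n\le t_*}\|X_n-x\|\ge\delta\}$ has rate at least $R$.*

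*(iii) There are $\tau\in(0,\frac12]$ and an integer $J\ge2/\tau$ such that, with $\tilde X_j=X_{j\lceil\tau/h\rceil}$, the event $\{\mathsf W_2(\tilde X_j,\mathcal S)\ge\delta\text{ for }j=1,\dots,J\}$ has rate at least $R$.*

*Proof.* Let $\mathrm{osc}(s,t)=\sup_{s\le u\le t}\|w_u-w_s\|$. Doob's inequality and (5) give

$$\mathbb P(\mathrm{osc}(s,t)>z)\le2^{Nd/2}e^{-Nz^2/(4(t-s))}. \tag{15}$$

For $0\le t-s\le1$, Grönwall's inequality gives

$$\|Y_t-Y_s\|\le C(t-s)(1+\|Y_s\|)+C\,\mathrm{osc}(s,t). \tag{16}$$

(i) Subtracting the two equations and applying Grönwall's inequality bounds $\max_{t_n\le T}\|X_n-Y_{t_n}\|$ by

$$C_T\Big(\varepsilon+\max_{t_n\le T}\Big\|h\sum_{j<n}\zeta_j\Big\|+h\big(1+R+\mathrm{osc}(0,T)\big)+\int_0^T\|w_t-w_{h\lfloor t/h\rfloor}\|\,\mathrm dt\Big).$$

Each random term exceeds any fixed positive level with probability at most $e^{CN-cN/h}$, once $h$ is small. For the martingale, which is $ChT$-sub-Gaussian, use (5) and Doob's inequality. For the next term, use (15). For the integral, use Jensen's inequality in $t$ and then (5).

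(ii) This follows from (i), (15) and (16).

(iii) Let $\tau_h=h\lceil\tau/h\rceil$, which eventually lies in $[\tau,2\tau]$. By (i) and Lemma A.1(iii), up to an event of infinite rate, the event in question implies

$$D(Y_{j\tau_h})\ge c_{\delta/2}(1+\|Y_{j\tau_h}\|),\qquad j=1,\dots,J.$$

Recall that $D$ is Lipschitz. By (15) and (16), we can choose $\tau$ so small, independently of $J$, that this forces $D(Y_t)\ge c_{\delta/2}/2$ throughout $[1,J\tau]$, outside an event of rate at least $R$.

Let $f(y)$ be the probability that the diffusion started at $y$ satisfies this lower bound throughout $[0,J\tau-1]$. By (11) and Markov's inequality, $[\![\Pi(f)]\!]\ge c\,c_{\delta/2}^2(J\tau-1)$. Apply (T3) with $p=2$, and integrate over $y$ in a set $\{\|y\|\le C\}$ of $\Pi$-mass at least $1/2$. This gives $(Q_1f(x))^2\le2e^{CN(1+R^2)}\Pi(f)$. It remains to take $J$ large. ∎

From now on, write $\bar{\mathcal F}=(\mathcal F-\min\mathcal F)/\lambda$.

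**Lemma A.8 (Gibbs weights and local transitions).** *Let $\nu,\nu'\in\mathcal S$ and $\delta,\delta'\in(0,1]$.*

*(i) We have $\bar{\mathcal F}(\nu)-C\delta^2\le[\![\Pi(\mathbb B(\nu,\delta))]\!]\le\bar{\mathcal F}(\nu)$.*

*(ii) We have $[\![\Pi(\mathsf W_2(\cdot,\mathcal M)\ge\delta)]\!]>0$.*

*(iii) If $t_n\in[1,2]$, then $[\![\inf_{x\in\mathbb B(\nu,\delta)}P^n(x,\mathbb B(\nu',\delta'))]\!]\le C(\mathsf W_2(\nu,\nu')+\delta)^2$.*

*Proof.* We first prove an Agmon-type estimate. Fix $z>0$, and apply (10) with $u^2=e^{sN\min(D,z)}$, for which $|\nabla u|^2\le Cs^2Nu^2$. For small $s$ and large $N$, this gives $\Pi(D^2u^2)\le(z^2/8)\Pi(u^2)$. At least half the mass of $u^2\Pi$ therefore lies in $\{D\le z/2\}$. Hence $\Pi(u^2)\le2e^{sNz/2}$ and $\Pi(D\ge z)\le2e^{-sNz/2}$. By Lemma A.1(iii), the complement of any neighbourhood of $\mathcal S$ has positive rate under $\Pi$.

(i) Since $\nu=\Gamma(\nu)$,

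$$\frac{\mathrm d\Pi}{\mathrm d\nu^{\otimes N}}(x)=Z_N^{-1}\exp\Big(-N\bar{\mathcal F}(\nu)+\frac N\lambda\mathrm{Rem}(\mu_x,\nu)\Big),$$

where $Z_N$ does not depend on $\nu$. By (T1), $\nu^{\otimes N}(\mathbb B(\nu,\delta))\to1$. Therefore

$$[\![\Pi(\mathbb B(\nu,\delta))]\!]=\lim N^{-1}\log Z_N+\bar{\mathcal F}(\nu)+O(\delta^2).$$

Taking $\nu\in\mathcal M$ and $\delta\downarrow0$ shows that the limit on the right is non-negative. Every finite cover of $\mathcal S$ by such balls contains a ball of rate zero, so the limit is also non-positive. This proves the lower bound. The upper bound follows by passing to smaller balls.

(ii) By Lemma A.2(ii), $\mathcal S\setminus\mathcal M$ is compact and $\bar{\mathcal F}$ is bounded away from zero there. Cover this set by finitely many small balls, and combine (i) with the first paragraph.

(iii) Since $b(\cdot,\nu')=\lambda\nabla\log\nu'$, the diffusion with this drift preserves $\nu'$. Start $Y$ from $\nu'^{\otimes N}$, and couple it synchronously with $N$ independent stationary copies of that diffusion. Grönwall's inequality and (T1) give $\sup_{t\le2}\mathbb E\mathsf W_2^2(\mu_{Y_t},\nu')\to0$.

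There are therefore points $y$ with $\mathsf W_2(\mu_y,\nu')\to0$ and $Q_{t_n}(y,\mathbb B(\nu',\delta'/2))\ge1/2$. Move the starting point from $y$ to $x$ using (T3) with $p=2$, and then pass from $Q$ to $P$ using Lemma A.7(i). ∎

### A.5 Selection of the Global Minimisers

The idea is that a stationary chain crosses between two sets equally often in each direction. Over bounded times, the scheme inherits approximate detailed balance from the diffusion. Together, these facts determine the exponential weights that $\hat\Pi$ assigns near $\mathcal S$.

**Proposition A.9 (Selection).** *Along any sequence satisfying (14), for every $\varrho>0$ and $\nu\in\mathcal M$,*

$$[\![\hat\Pi(\mathbb B(\nu,\varrho))]\!]=0,\qquad[\![\hat\Pi(\mathsf W_2(\cdot,\mathcal M)\ge\varrho)]\!]>0 .$$

*Proof.* Throughout, $X_0\sim\hat\Pi$.

*Step 1: local rates.* For $\nu\in\mathcal S$, let $I_\delta(\nu)=[\![\hat\Pi(\mathbb B(\nu,\delta))]\!]$ and $I=\sup_{\delta>0}I_\delta$. Invariance and Lemma A.8(iii) give

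$$I(\nu')\le I_\delta(\nu)+C\big(\mathsf W_2(\nu,\nu')+\delta\big)^2 .$$

By Proposition A.5 and Lemma A.1(iii), the $\hat\Pi$-mass of each neighbourhood of $\mathcal S$ tends to one. So for every $\delta$, some $\nu$ has $I_\delta(\nu)=0$. It follows that $I$ is bounded, that $\inf I=0$, and that

$$I-C\delta^2\le I_\delta\le I,\qquad|I(\nu)-I(\nu')|\le C\mathsf W_2^2(\nu,\nu'). \tag{17}$$

By Lemmas A.1(iv) and A.2(ii), the continuous function $g=I-\bar{\mathcal F}$ takes finitely many values.

We claim that $g$ is constant. Suppose not. Let $\mathcal S_-$ be the set where $g$ is minimal, and let $\mathcal S_+=\mathcal S\setminus\mathcal S_-$. These sets are non-empty, compact and disjoint, and $\gamma=\min_{\mathcal S_+}g-\min g>0$. For small $\delta$, the neighbourhoods $U_\pm=\{x:\mathsf W_2(\mu_x,\mathcal S_\pm)<\delta\}$ are separated by a fixed positive distance.

By Lemma A.8(iii) and the boundedness of $I$, there is an $R$, independent of $\delta$, such that $U_\pm\subset\{\|x\|\le R\}$ and

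$$[\![\mathbb P(X_0\in U_-,X_n\in U_+)]\!]\le R-1\qquad\text{for }t_n\in[1,2]. \tag{18}$$

By Lemma A.7(ii), there is $t_*>0$, also independent of $\delta$, such that passing from $U_+$ to $U_-$ within time $t_*$ has rate at least $R$. Take $\tau$, $J$ and $\tilde X$ from Lemma A.7(iii), and define

$$p_\ell^\pm=\mathbb P(\tilde X_0\in U_\pm,\tilde X_\ell\in U_\mp),\qquad\Lambda^\pm=\min_{1\le\ell\le J}[\![p_\ell^\pm]\!].$$

*Step 2: balance of crossings.* Say that an up-crossing starts at $j$ if $\tilde X_j\in U_-$ and the next visit of $\tilde X$ to $U_-\cup U_+$ is to $U_+$. Define down-crossings symmetrically. The two kinds alternate, so their counts in any time interval differ by at most one. By stationarity, they are equally likely to start at $0$.

The event defining $p_\ell^-$ forces an up-crossing to start before $\ell$. Hence, for $\ell\le J$,

$$p_\ell^-\le J\Big(\sum_{j=1}^Jp_j^++\mathbb P\big(\tilde X_0\in U_+,\ \tilde X_1,\dots,\tilde X_J\notin U_-\cup U_+\big)\Big).$$

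By Lemma A.7(iii), $\Lambda^-\ge\min(\Lambda^+,R)$. Together with (18), this gives

$$\Lambda^+\le\Lambda^-\le R-1. \tag{19}$$

*Step 3: time reversal.* In this step, $C$ may depend on $R$ and $t_*$, but not on $\delta$. Choose $\ell$ attaining $\Lambda^+$, and put $n=\ell\lceil\tau/h\rceil$ and $t=t_n$. By (19), $t\ge t_*$ along the ultrafilter.

Cover $U_\pm$ by finitely many balls of radius $2\delta$ centred in $\mathcal S_\pm$. Writing $\mathbb B_\pm^j=\mathbb B(\nu_\pm,j\delta)$, we find $\nu_\pm\in\mathcal S_\pm$ for which $\{X_0\in\mathbb B_+^2,X_n\in\mathbb B_-^2\}$ has rate at most $\Lambda^+$. Dividing by $\hat\Pi(\mathbb B_+^2)$, and using (17) and Lemma A.7(i), we obtain

$$\Big[\!\!\Big[\sup_{x\in\mathbb B_+^2}Q_t(x,\mathbb B_-^3)\Big]\!\!\Big]\le\Lambda^+-I(\nu_+)+C\delta .$$

By (T3) with $p=1+\delta$, moving the starting point by at most $4\delta$ in $\mathsf W_2$ multiplies such a rate by at most $1+\delta$ and adds at most $C\delta$. The rates here are bounded independently of $\delta$, so the total increase is at most $C\delta$. The last display therefore also holds, with a larger $C$, for the infimum over $x\in\mathbb B_+^{1/2}$.

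Reversibility of $Q_t$ gives

$$\Pi(\mathbb B_+^{1/2})\inf_{x\in\mathbb B_+^{1/2}}Q_t(x,\mathbb B_-^3)\le\Pi(\mathbb B_-^3)\sup_{y\in\mathbb B_-^3}Q_t(y,\mathbb B_+^{1/2}).$$

Evaluate the two Gibbs weights by Lemma A.8(i), move the starting point once more, and return to $P$ by Lemma A.7(i). This yields

$$\Big[\!\!\Big[\inf_{y\in\mathbb B_-^1}P^n(y,\mathbb B_+^1)\Big]\!\!\Big]\le\Lambda^+-I(\nu_+)+\bar{\mathcal F}(\nu_+)-\bar{\mathcal F}(\nu_-)+C\delta .$$

Since $\mathbb B_\pm^1\subset U_\pm$ and $[\![\hat\Pi(\mathbb B_-^1)]\!]\le I(\nu_-)$, we conclude that

$$\Lambda^-\le\Lambda^+-g(\nu_+)+g(\nu_-)+C\delta\le\Lambda^+-\gamma+C\delta .$$

For small $\delta$, this contradicts (19). Hence $g$ is constant. Both $I$ and $\bar{\mathcal F}$ have infimum zero on $\mathcal S$, so $I=\bar{\mathcal F}$. This proves the first assertion.

*Step 4: concentration.* Let $A=\{\mathsf W_2(\cdot,\mathcal M)\ge\varrho\}$ and $A'=\{\mathsf W_2(\cdot,\mathcal M)\ge\varrho/2\}$. By Lemma A.3, we can choose $R$ such that $\hat\Pi(\|x\|>R)$ has positive rate. For $\delta<\varrho/4$, take $\tau,J$ from Lemma A.7(iii). Apart from terms of positive rate, stationarity bounds $\hat\Pi(A)=\mathbb P(\tilde X_J\in A)$ by

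$$\sum_{\ell=0}^{J-1}\mathbb P\big(\mathsf W_2(\tilde X_0,\mathcal S)<\delta,\ \tilde X_\ell\in A\big).$$

For small $\delta$, starting points within $\delta$ of $\mathcal S\setminus\mathcal M$ contribute a positive rate, by (17) and $I=\bar{\mathcal F}$.

Now let $x$ be within $\delta$ of $\mathcal M$. By Lemma A.7(ii), reaching $A$ within some time $t_*$, independent of $\delta$, has positive rate. For $t\ge t_*$, choose $\nu$ in a finite $\delta$-net of $\mathcal M$ with $x\in\mathbb B(\nu,2\delta)$. Integrating (T3) against $\Pi$ over $y\in\mathbb B(\nu,\delta)$ gives

$$\Pi(\mathbb B(\nu,\delta))\,Q_t(x,A')^2\le e^{CN\delta^2}\Pi(A').$$

By Lemma A.8(i) and (ii), $\sup_xQ_t(x,A')$ has positive rate once $\delta$ is small. Lemma A.7(i) transfers this bound to the scheme, with $A$ in place of $A'$. Every term in the sum thus has positive rate. ∎

### A.6 End-to-End Error Bounds

*Proof of Theorem 3.6.* Cover $\mathcal S$ by finitely many of the neighbourhoods in Lemma A.2(i), and let $a'$ be the least of their exponents. Using Lemma A.1(iii) outside their union, we obtain

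$$\mathsf W_2^2(\mu,\mathcal S)\le C\big(D(\mu)^{2a'}+D(\mu)^2\big)\qquad\text{for all }\mu .$$

Both bounds now follow from Proposition A.5, Lemma A.3 and Jensen's inequality. When $nh<1$, the moment bound alone suffices.

Under (1), take $b=b_0$ in the proof of Lemma A.1. Each $\Gamma(\nu)$ is then $(\alpha/\lambda)$-strongly log-concave, so

$$\mathsf W_2(\Gamma(\mu),\Gamma(\nu))\le\frac\lambda\alpha\,\mathcal I(\Gamma(\mu)\|\Gamma(\nu))^{1/2}\le\frac{L_0}\alpha\mathsf W_2(\mu,\nu).$$

Thus $\Gamma$ is a contraction. Its fixed point is unique, and $\mathsf W_2(\mu,\mu^\star)\le(1-L_0/\alpha)^{-1}D(\mu)$. ∎

*Proof of Theorem 3.5.* By Lemma A.2, $\mathcal M$ is compact and is separated from $\mathcal S\setminus\mathcal M$. A finite cover therefore gives $\delta_1>0$ and $a\in(0,1]$ such that $\mathsf W_2(\cdot,\mathcal M)\le CD^a$ outside $A=\{\mathsf W_2(\cdot,\mathcal M)\ge\delta_1\}$. If all minimisers are non-degenerate, we may take $a=1$. On $A$, we use $\mathsf W_2(\cdot,\mathcal M)\le C(1+D)$. Hence

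$$\mathsf W_2^2(\cdot,\mathcal M)\le C\big(D^{2a}+D^2+\mathbf 1_A\big). \tag{20}$$

For each $\varrho>0$ there is $c(\varrho)>0$ such that

$$\hat\Pi(\mathsf W_2(\cdot,\mathcal M)\ge\varrho)\le e^{-c(\varrho)N}\qquad\text{whenever }\max(N^{-1},h,\varepsilon)\le c(\varrho). \tag{21}$$

Indeed, if this failed for each candidate $c=1/k$, the counterexamples would form a sequence satisfying (14) along which this probability has rate zero. That would contradict Proposition A.9.

For bounded $N$, both parts of the theorem follow from Lemma A.3, since $\beta$ is then bounded below. We may therefore assume that $N$ is large. Integrate (20) against $\hat\Pi$, and use Proposition A.5, Jensen's inequality and (21). This gives $\hat\Pi(\mathsf W_2^2(\cdot,\mathcal M))\le C\mathfrak e^a$, and Lemma A.6 yields (i).

For (ii), put $c_1=c(\delta_1)$. Choose $\delta_0$ and $\varepsilon_0$ so that $C(9\delta_0^2+\varepsilon_0+\varepsilon_0^2)\le c_1/4$, where $C$ is the constant in (13). Fix a finite $\delta_0$-net of $\mathcal M$. The first assertion of Proposition A.9, with the argument used for (21), gives

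$$\hat\Pi(\mathbb B(\nu,\delta_0))\ge e^{-c_1N/4}$$

for every $\nu$ in the net and all large $N$, after decreasing $\varepsilon_0$.

Any $x$ within $\delta_0$ of $\mathcal M$ lies in $\mathbb B(\nu,2\delta_0)$ for some such $\nu$. Since $A$ is symmetric, we may relabel $y$ in (13). Integrating against $\hat\Pi$ over $y\in\mathbb B(\nu,\delta_0)$ gives, for all $j\ge n_1$,

$$P^j(x,A)^2\le e^{c_1N/4}\,\frac{\hat\Pi(A)}{\hat\Pi(\mathbb B(\nu,\delta_0))}\le e^{-c_1N/2}.$$

Thus $n^{-1}\sum_{j<n}\mathbb P(X_j\in A)\le C/(nh)+C\beta$. Averaging (20), and using Proposition A.5 and Jensen's inequality, proves (ii) for $nh\ge1$. For $nh<1$, the moment bound again suffices. ∎

*Proof of Corollary 3.7.* Decrease $\varepsilon_0$ and increase $C_1$ so that (21) applies to the first stage with $\varrho=\delta_0$. Let $X$ be the final state of that stage. By Lemma A.3, $\hat\Pi(\|\cdot\|^4)\le C$. The Cauchy–Schwarz inequality, (21) and Lemma A.6 give

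$$\mathbb E\big[(1+\|X\|^2)\mathbf 1\{\mathsf W_2(\mu_X,\mathcal M)\ge\delta_0\}\big]\le Ce^{-cN_1}\le Cs,$$

provided that $C_1$ is large enough.

Copying the particles preserves the empirical law. Conditionally on $X$, the mean squared error of the output is therefore at most $Cs^a$ when $\mathsf W_2(\mu_X,\mathcal M)<\delta_0$, by Theorem 3.5(ii). Otherwise it is at most $C(1+\|X\|^2)$, by Lemma A.3. Taking expectations proves the error bound.

The number of oracle calls is at most $N_1\lceil e^{CN_1}/s\rceil+N\lceil s^{-2}\rceil$. Since $N_1=O(\log(1/s))$ and $\beta_d$ decays polynomially, this is polynomial in $1/s$. ∎
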